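# A Short Convergence Proof for Unmatched Preconditioning of the Proximal Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns the proximal gradient algorithm (PGA) for penalized least squares in $\mathbb R^N$, when its gradient and proximity steps are preconditioned by unrelated matrices. Savanier, Chouzenoux, Pesquet, and Riddell showed that, for suitable step size and relaxation parameters, the iterates converge if a fixed point exists and the preconditioned Hessian satisfies a sign condition and a kernel condition. Under strong monotonicity, they also bounded the distance from the limit to the minimizer. We give a short, self-contained proof of both statements under the same hypotheses. It uses one matrix identity and the monotonicity of the subdifferential, and it invokes no convergence theorem. It also evaluates in closed form the infimum that defines their error bound.

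**Index Terms**

Cocoercivity, convergence analysis, error bound, preconditioning, proximal methods.

## I. Introduction

The proximal gradient algorithm (PGA) [4] minimizes the sum of a smooth and a nonsmooth convex function. A change of metric can speed it up, but the proximity operator must then be computed in the new metric, which may be costly. Savanier, Chouzenoux, Pesquet, and Riddell [1] therefore proposed to use a different matrix in each of the two steps. Their main result, [1, Proposition III.4], gives conditions for this unmatched scheme to converge and bounds the bias of its limit.

Their proof transfers to a renormed space three propositions of an earlier study of adjoint mismatch [2]: a cocoercivity criterion, a convergence theorem, and a contraction estimate. It also uses a theorem on the zeros of strongly monotone operators [3] and a rescaling rule for proximity operators. Other works treat parts of the question, namely forward-backward convergence for an operator already known to be cocoercive [5]–[8], and adjoint mismatch in related algorithms [9]–[11]. Appendix A compares these approaches with ours.

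This note proves the whole result, in its original finite-dimensional setting, from first-order optimality conditions. We (*i*) obtain the cocoercivity constant from a single matrix product, (*ii*) derive convergence, uniqueness, and the error bound from the same inequality, and (*iii*) replace the contraction argument by a two-sided estimate that computes the infimum in the bound of [1]. The individual devices are classical. In particular, our descent estimate is the one used by Giselsson [6], and strong monotonicity was used to bound a mismatch error in [9], [10].

Section II sets up the problem and the algorithm. Section III contains the complete proof. Section IV shows that the cocoercivity constant and the error bound are sharp, and Section V concludes.

## II. Proximal gradient algorithm

*a) Notation:* We keep the notation of [1]. The space $\mathbb R^N$ has scalar product $\langle\cdot\mid\cdot\rangle$ and norm $\|\cdot\|$. The spectral norm, kernel, and pseudoinverse of a matrix $A$ are $|||A|||$, $\operatorname{Ker}A$, and $A^\dagger$. A symmetric positive-definite matrix $Q\in\mathbb R^{N\times N}$ is fixed throughout. It defines the scalar product $\langle x\mid z\rangle_Q=\langle x\mid Qz\rangle$ and the norm $\|\cdot\|_Q$. The class of proper lower semicontinuous convex functions is $\Gamma_0(\mathbb R^N)$. For $\psi$ in this class, $\operatorname{prox}^Q_\psi(v)$ is the unique minimizer of $\psi+\frac12\|\cdot-v\|_Q^2$.

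*b) Model:* Let $H\in\mathbb R^{K\times N}$, $y\in\mathbb R^K$, $\kappa\geqslant0$, and $g\in\Gamma_0(\mathbb R^N)$, and let $W\in\mathbb R^{K\times K}$ be symmetric positive definite. The problem is to

$$
\underset{x\in\mathbb R^N}{\text{minimize}}\quad \frac12\|y-Hx\|_W^2+\frac\kappa2\|x\|^2+g(x). \tag{1}
$$

Set $M=H^\top WH+\kappa\,\mathrm{Id}$. Let $\nu\geqslant0$ be such that $g=h+\frac\nu2\|\cdot\|_Q^2$ with $h\in\Gamma_0(\mathbb R^N)$. The value $\nu=0$ is always allowed.

*c) Unmatched PGA:* Let $P\in\mathbb R^{N\times N}$ be any matrix with $PM\neq0$, and set

$$
L=PM,\qquad L_Q=Q^{1/2}LQ^{-1/2},\qquad c=PH^\top Wy.
$$

Given $x_0\in\mathbb R^N$, a step size $\gamma>0$, and relaxation parameters $(\theta_n)_{n\in\mathbb N}$, the algorithm of [1] is

$$
x_{n+1}=(1-\theta_n)x_n+\theta_nT_\gamma x_n,
\qquad
T_\gamma x=\operatorname{prox}^Q_{\gamma g}\big(x-\gamma(Lx-c)\big). \tag{2}
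$$

Its departure from the matched case $P=Q^{-1}$ is measured by

$$
m(x)=(Q^{-1}-P)(Mx-H^\top Wy). \tag{3}
$$

The error denoted by $e(x)$ in [1] is $\gamma\,m(x)$.

*d) Optimality conditions:* From convex analysis we use the rule $\partial(f+\psi)=\nabla f+\partial\psi$, valid when $f\colon\mathbb R^N\to\mathbb R$ is convex and differentiable and $\psi\in\Gamma_0(\mathbb R^N)$ [3]. Write $G=Q^{-1}\partial g$. Since the minimizers of a convex function are the zeros of its subdifferential,

$$
p=\operatorname{prox}^Q_{\gamma g}(v)\iff v-p\in\gamma Gp, \tag{4}
$$

$$
\widehat x\text{ solves (1)}\iff c-L\widehat x-m(\widehat x)\in G\widehat x. \tag{5}
$$

In (5) we have used $c-Lx-m(x)=-Q^{-1}(Mx-H^\top Wy)$. The same rule gives $G=\nu\,\mathrm{Id}+Q^{-1}\partial h$. Adding the subgradient inequalities of $h$ at two points $p$ and $p'$ then yields

$$
(\forall u\in Gp)(\forall u'\in Gp')\qquad \langle u-u'\mid p-p'\rangle_Q\geqslant\nu\|p-p'\|_Q^2. \tag{6}
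$$

By (4), (6), and the Cauchy–Schwarz inequality, $\operatorname{prox}^Q_{\gamma g}$ is $1$-Lipschitz for $\|\cdot\|_Q$. Hence $T_\gamma$ is continuous.

## III. Direct analysis with unmatched metrics

### A. Cocoercivity

Set $S=L_Q+L_Q^\top$ and

$$
\lambda_{\min}=\min_{\|u\|=1}\langle u\mid L_Qu\rangle=\min_{\|x\|_Q=1}\langle x\mid Lx\rangle_Q .
$$

The conditions imposed in [1] are

$$
\lambda_{\min}\geqslant0\qquad\text{and}\qquad\operatorname{Ker}S=\operatorname{Ker}L_Q. \tag{7}
$$

The first one says that $S$ is positive semidefinite. The constant that governs the step size in [1] is

$$
\overline\eta=\frac{2}{|||R|||^2},
\qquad\text{where}\quad
R=\big(\mathrm{Id}+(L_Q-L_Q^\top)S^\dagger\big)S^{1/2}. \tag{8}
$$

**Lemma III.1** *Under* (7)*, $R\neq0$ and, for all $u$ and $x$ in $\mathbb R^N$,*

$$
\langle u\mid L_Qu\rangle\geqslant\overline\eta\,\|L_Qu\|^2,
\qquad
\langle x\mid Lx\rangle_Q\geqslant\overline\eta\,\|Lx\|_Q^2. \tag{9}
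$$

*Proof.* The matrix $L_Q-L_Q^\top=2L_Q-S$ vanishes on $\operatorname{Ker}S$, which is the range of $\mathrm{Id}-S^\dagger S$. Therefore

$$
RS^{1/2}=S+(L_Q-L_Q^\top)S^\dagger S=S+L_Q-L_Q^\top=2L_Q. \tag{10}
$$

As $L_Q\neq0$, we have $R\neq0$. Moreover,

$$
4\|L_Qu\|^2\leqslant|||R|||^2\,\|S^{1/2}u\|^2=2\,|||R|||^2\,\langle u\mid L_Qu\rangle .
$$

This is the first inequality, and $u=Q^{1/2}x$ gives the second. □

### B. Fixed points of $T_\gamma$

By (4), for every $\gamma>0$ the fixed points of $T_\gamma$ form the set

$$
\mathcal F=\{z\in\mathbb R^N\mid c-Lz\in Gz\}. \tag{11}
$$

Let $z\in\mathcal F$. Taking $p'=z$ and $u'=c-Lz$ in (6) shows that, for all $x$, $p$, and $w$ in $\mathbb R^N$,

$$
c-Lx+w\in Gp
\quad\Longrightarrow\quad
\langle w\mid p-z\rangle_Q\geqslant\langle L(x-z)\mid p-z\rangle_Q+\nu\|p-z\|_Q^2. \tag{12}
$$

We shall apply (12) to a step of the algorithm, to a second fixed point, and to a minimizer.

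### C. Convergence results

**Theorem III.2** *Assume that* (7) *holds and that $\mathcal F\neq\varnothing$. Let $\overline\eta$ be given by* (8)*.*

*(i) Let $\gamma\in\,]0,4\overline\eta[$ and $\delta=2-\gamma/(2\overline\eta)$. Let $(\theta_n)_{n\in\mathbb N}$ take values in $[0,\delta]$ and satisfy $\sum_n\theta_n(\delta-\theta_n)=+\infty$. Then, for every $x_0$, the sequence* (2) *converges to a point of $\mathcal F$.*

*(ii) If $\nu>0$ or $\lambda_{\min}>0$, then $\mathcal F$ has a single element $\widetilde x$, and every solution $\widehat x$ to* (1) *satisfies*

$$
\|\widetilde x-\widehat x\|_Q
\leqslant\frac{\|m(\widehat x)\|_Q}{\nu+\lambda_{\min}}
=\inf_{\tau\in]0,2\overline\eta[}\ \frac{\|\tau\,m(\widehat x)\|_Q}{1+\tau\nu-|||\mathrm{Id}-\tau L_Q|||}, \tag{13}
$$

*where all the denominators are positive.*

Restricting (i) to $\gamma<2\overline\eta$ and keeping the outer terms of (13) gives [1, Proposition III.4]. The wider range $\gamma<4\overline\eta$ needs no additional argument, and it is already known for relaxed forward-backward splitting [6]–[8], [12].

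*Proof.* (i) Set $r_n=x_n-T_\gamma x_n$, so that $x_{n+1}=x_n-\theta_nr_n$. Take any $z\in\mathcal F$ and set $d_n=x_n-z$. By (4), the premise of (12) holds with $x=x_n$, $p=T_\gamma x_n$, and $w=r_n/\gamma$. Here $p-z=d_n-r_n$, so (12) and (9) give

$$
\begin{aligned}
\langle r_n\mid d_n-r_n\rangle_Q
&\geqslant\gamma\,\langle Ld_n\mid d_n-r_n\rangle_Q\\
&\geqslant\gamma\big(\overline\eta\,\|Ld_n\|_Q^2-\langle Ld_n\mid r_n\rangle_Q\big)
\geqslant-\frac{\gamma}{4\overline\eta}\|r_n\|_Q^2,
\end{aligned} \tag{14}
$$

where the last step completes the square. Thus $2\langle r_n\mid d_n\rangle_Q\geqslant\delta\|r_n\|_Q^2$. Expanding $\|d_n-\theta_nr_n\|_Q^2$, we get

$$
\|x_{n+1}-z\|_Q^2\leqslant\|x_n-z\|_Q^2-\theta_n(\delta-\theta_n)\|r_n\|_Q^2. \tag{15}
$$

Hence $(x_n)_{n\in\mathbb N}$ is bounded and $\sum_n\theta_n(\delta-\theta_n)\|r_n\|_Q^2<+\infty$, which forces $\liminf_n\|r_n\|_Q=0$. Choose a subsequence along which $r_n\to0$ and $x_n$ has a limit $\widetilde x$. Since $T_\gamma$ is continuous, $\widetilde x\in\mathcal F$. By (15) with $z=\widetilde x$, the sequence $(\|x_n-\widetilde x\|_Q)_{n\in\mathbb N}$ is nonincreasing. It tends to $0$ along a subsequence, so it tends to $0$.

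(ii) Fix $\widetilde x\in\mathcal F$. With $z=\widetilde x$ and $p=x$, the right-hand side of the inequality in (12) is at least $(\nu+\lambda_{\min})\|x-\widetilde x\|_Q^2$. The Cauchy–Schwarz inequality then gives

$$
c-Lx+w\in Gx\quad\Longrightarrow\quad(\nu+\lambda_{\min})\,\|x-\widetilde x\|_Q\leqslant\|w\|_Q. \tag{16}
$$

Taking $x\in\mathcal F$ and $w=0$ proves uniqueness. Taking $x=\widehat x$ and $w=-m(\widehat x)$, as (5) allows, proves the inequality in (13).

It remains to evaluate the infimum. Let $\tau\in\,]0,2\overline\eta[$ and $\|u\|=1$. The Cauchy–Schwarz inequality, the bound $t\leqslant(1+t^2)/2$, and (9) give in turn

$$
1-\tau\langle u\mid L_Qu\rangle
\leqslant\|u-\tau L_Qu\|
\leqslant\frac{1+\|u-\tau L_Qu\|^2}{2}
\leqslant1-\tau\Big(1-\frac{\tau}{2\overline\eta}\Big)\langle u\mid L_Qu\rangle .
$$

Maximizing each term over $u$ and rearranging, we obtain

$$
0<\nu+\Big(1-\frac{\tau}{2\overline\eta}\Big)\lambda_{\min}
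\leqslant\frac{1+\tau\nu-|||\mathrm{Id}-\tau L_Q|||}{\tau}
\leqslant\nu+\lambda_{\min}. \tag{17}
$$

The quotient in (17) is thus positive, is at most $\nu+\lambda_{\min}$, and tends to this value as $\tau\downarrow0$. The equality in (13) follows. □

## IV. Sharpness of the constants

The two observations below are not needed for Theorem III.2.

*a) Cocoercivity constant:* Identity (10) also recovers the fact, stated in [1], that under (7) no constant larger than $\overline\eta$ works in (9). Indeed, $R$ vanishes on $\operatorname{Ker}S$, so its norm is attained at a unit vector of $(\operatorname{Ker}S)^\perp$. Such a vector has the form $S^{1/2}u$. For this $u$, we have $2\|L_Qu\|=|||R|||$ and $\langle u\mid L_Qu\rangle=1/2$. Both sides of the first inequality in (9) then equal $1/2$.

*b) Error bound:* Suppose that $M$ is invertible and $P=M^{-1}$, which is the choice made in the experiments of [1]. Then $L=\mathrm{Id}$, (7) holds, and $\lambda_{\min}=1$. Take $g=\frac\nu2\|\cdot\|_Q^2$, so that $G=\nu\,\mathrm{Id}$. By (11) and (5),

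$$
(1+\nu)\,\widetilde x=c,\qquad(1+\nu)\,\widehat x=c-m(\widehat x).
$$

Equality therefore holds in (13). For instance, $N=K=1$, $H=W=y=\nu=1$, $\kappa=0$, and $Q=2$ give $\widetilde x=1/2$ and $\widehat x=m(\widehat x)=1/3$. The error and its bound are both $1/6$.

## V. Conclusion

We have derived the convergence theorem and the error bound of [1], with no added hypothesis, from the identity (10) and the inequality (12). In the strongly monotone case, the bound of [1] equals $\|m(\widehat x)\|_Q/(\nu+\lambda_{\min})$. It can thus be evaluated without optimizing over the step size, and it is attained on quadratic examples.

## Appendix A. Relation to earlier proofs

*a) The original proof:* Table I lists the results imported by the proof in [1] and what takes their place here. The propositions of [2] are described as they are used in [1].

| Purpose | Imported in [1] | Replaced by |
|---|---|---|
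| Cocoercivity with constant $\overline\eta$ | [2, Proposition 3.4] | The product (10) |
| Convergence | [2, Proposition 3.15] | (14), (15), and one subsequence |
| Uniqueness | [3, Corollary 23.37] | (16) with $w=0$ |
| Error bound | Rescaling of the proximity operator and [2, Proposition 3.9] | (16) with $w=-m(\widehat x)$, and (17) |

TABLE I: Ingredients of the two proofs.

*b) Cocoercivity:* For a monotone matrix, the equivalence between cocoercivity and the kernel condition follows from [13, Corollary 4.9 and Proposition 5.1]. That work builds on results of Brézis and Haraux and proceeds through rectangularity and the Fitzpatrick function. Formula (8) comes from [2]. Identity (10) only unpacks this formula, and we claim no priority for it. It is an instance of the familiar link between range inclusion, factorization, and majorization [14].

*c) Convergence:* The standard way to reach the relaxation limit $\delta$ has three stages [3], [5]. One shows that both steps are averaged, computes the averagedness constant of their composition, and applies the Krasnosel'skiĭ–Mann theorem. Conical averagedness extends this approach to larger steps [8]. None of these stages appears above, and we never show that $T_\gamma$ is nonexpansive.

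The closest argument to ours is Giselsson's. Estimate (14) is a special case of the computation in [6, Theorem 1]. The convergence theorem drawn from it, [6, Theorem 2], keeps the relaxation parameters asymptotically away from the ends of their interval, so it does not cover the divergent-series condition of [1]. It also relies on the maximal monotonicity of a sum and on the closedness of its graph. A direct proof under the divergent-series condition is given in [7, Theorem 3.3] for the more general Davis–Yin method.

These results hold in Hilbert spaces, where every weak cluster point must be shown to be a solution. The theorem of [1] is set in $\mathbb R^N$, where one cluster point suffices by the classical argument for Fejér monotone sequences [3, Chapter 5]. This is why the continuity of $T_\gamma$ and $\liminf_n\|r_n\|_Q=0$ are enough here. Our proof of (i) uses finite dimension at this step.

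*d) Error bound:* Lorenz and Schneppe [9, Theorem 1.2] combine strong monotonicity with the Cauchy–Schwarz inequality to bound the bias of a mismatched Chambolle–Pock method. Step (16) follows the same idea. A bound with a constant analogous to $1/(\nu+\lambda_{\min})$ appears for adjoint mismatch in [10, Proposition 3.6], and non-monotone mismatched problems are studied in [11]. To recover the statement of [1] from a bound of this type, one must compare it with the infimum in (13). Estimate (17) does so and shows that the two are equal, a fact we have not seen stated elsewhere.

## References

Where an arXiv identifier is given, statement numbers refer to the arXiv version.

[1] M. Savanier, E. Chouzenoux, J.-C. Pesquet, and C. Riddell, "Unmatched preconditioning of the proximal gradient algorithm", *IEEE Signal Process. Lett.*, vol. 29, 2022.

[2] E. Chouzenoux, J.-C. Pesquet, C. Riddell, M. Savanier, and Y. Trousset, "Convergence of proximal gradient algorithm in the presence of adjoint mismatch", *Inverse Problems*, vol. 37, no. 6, 2021.

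[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] P. L. Combettes and V. R. Wajs, "Signal recovery by proximal forward-backward splitting", *Multiscale Model. Simul.*, vol. 4, no. 4, 2005.

[5] P. L. Combettes and I. Yamada, "Compositions and convex combinations of averaged nonexpansive operators", *J. Math. Anal. Appl.*, vol. 425, 2015. arXiv:1407.5100.

[6] P. Giselsson, "Nonlinear forward-backward splitting with projection correction", *SIAM J. Optim.*, vol. 31, 2021. arXiv:1908.07449.

[7] F. J. Aragón-Artacho and D. Torregrosa-Belén, "A direct proof of convergence of Davis–Yin splitting algorithm allowing larger stepsizes", arXiv:2108.01318, 2021.

[8] S. Bartz, M. N. Dao, and H. M. Phan, "Conical averagedness and convergence analysis of fixed point algorithms", arXiv:1910.14185, 2019.

[9] D. A. Lorenz and F. Schneppe, "Chambolle–Pock's primal-dual method with mismatched adjoint", arXiv:2201.04928, 2022.

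[10] E. Chouzenoux, J.-C. Pesquet, and F. Roldán, "Solution of mismatched monotone+Lipschitz inclusion problems", arXiv:2310.06402, 2023.

[11] J.-C. Pesquet and F. Roldán, "Nonlinear forward-backward algorithm for solving non-monotone+Lipschitz inclusions with applications to adjoint mismatch problems", arXiv:2608.22687, 2026.

[12] P. Latafat and P. Patrinos, "Asymmetric forward–backward–adjoint splitting for solving monotone inclusions involving three operators", *Comput. Optim. Appl.*, vol. 68, 2017.

[13] H. H. Bauschke, X. Wang, and L. Yao, "Rectangularity and paramonotonicity of maximally monotone operators", arXiv:1201.4220, 2012.

[14] R. G. Douglas, "On majorization, factorization, and range inclusion of operators on Hilbert space", *Proc. Amer. Math. Soc.*, vol. 17, pp. 413–415, 1966.
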